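\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{An Arbitrarily Small Center-of-Mass Offset Destabilizes a Polar Parking Controller for Force-Controlled Nonholonomic Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nominal polar-coordinate controller of Han and Wang when the robot's center of mass lies at a signed distance $d$ ahead of the wheel axle. The closed loop is globally asymptotically stable for $d=0$. For every $d\ne0$ and all gains it is unstable: from states arbitrarily close to the polar origin, the robot is driven arbitrarily far away. Convergence of the polar error variables survives on an open set of states inside an explicit window of gains, and only on a null set outside the closure of that window. For every $d<0$ and an explicit open set of gains, even the polar pose fails to converge from almost every state. For every $d<0$ and another open set of gains, the rescaled closed loop has a Lorenz attractor; this result uses a published computer-assisted theorem. Finally, two added damping terms restore global asymptotic stability for all offsets below a known bound, at the price of a velocity gain that grows as the target is approached.
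\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{olar} coordinates offer a simple way around Brockett's obstruction \cite{brockett} for wheeled robots. Smooth time-invariant feedback in range and bearing parks the kinematic unicycle \cite{aicardi,astolfi}, and families of such laws with global strict Lyapunov functions are now available \cite{partI}. Han and Wang \cite{hanwang} treat the force-controlled robot. They divide the speed error by the range, prove global asymptotic stability (GAS) and local exponential stability (LES) in the resulting variables, and build a safety-critical controller on this nominal design. The Lyapunov function is made global in \cite{further}, where experiments are also reported.

Both \cite{hanwang} and \cite{further} take the two accelerations to be the inputs. This is exact when the center of mass lies on the wheel axle. Any payload may move it, and a centrifugal term $d\omega^2$ then enters the speed equation \cite{bloch}. The term is quadratic and its coefficient is small, so LES would ordinarily make it harmless. Here, however, it is divided by the range along with the speed error. We ask what it does to the closed loop.

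Robustness is known to be delicate for nonholonomic systems. Small errors in the control vector fields can destabilize continuous homogeneous feedback \cite{lizarraga}, which motivated the periodically updated laws in \cite{morin}. Robust designs by state scaling \cite{jiang} require the uncertain drift of the scaling variable to vanish with that variable, whereas $d\omega^2$ does not vanish with the range. In polar coordinates, unknown input coefficients are treated in \cite{partII}, and the modeled velocity coupling of a surface vessel in \cite{vessel}. Strange attractors occur for the Chaplygin sleigh under periodic forcing \cite{bizyaev}. To our knowledge, the effect of an uncompensated offset on polar feedback has not been determined.

In this letter we show that much of this effect depends on the sign of $d$ and not on its size. Our contributions are the following.
\begin{enumerate}[label={(\roman*)}]
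\item For every $d\neq0$ and all gains, the nominal controller of \cite{hanwang} produces arbitrarily large excursions from arbitrarily small polar errors.
\item We find the gains for which all polar errors still converge on a set of positive measure. The condition is necessary and sufficient apart from its boundary cases.
\item For $d<0$, we give an explicit open set of gains for which the polar pose converges only on a null set, and a second open set for which the robot parks along a Lorenz attractor of the rescaled closed loop.
\item We modify the controller so that GAS and LES hold for arbitrary positive nominal gains and all offsets below a known bound.
\end{enumerate}

Section \ref{sec:prelim} introduces the model and a rescaling that removes its singularity. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:examples} applies them to specific gains, and Section \ref{sec:conclusion} concludes.

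\section{The Closed Loop with an Offset}\label{sec:prelim}

\subsection{Robot Model and Nominal Controller}

Let $(x,y)$ be the midpoint of the axle and $\theta$ the heading. Let $m$ be the mass and $I_0$ the yaw inertia about $(x,y)$. If the center of mass lies at a signed distance $d$ ahead of the axle, the robot is a forced Chaplygin sleigh \cite{bloch}:
\begin{gather}
\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad \dot\theta=\omega,\label{eq:kin}\\
\dot v=u_1+d\,\omega^2,\qquad \dot\omega=u_2-b\,v\omega.\label{eq:dyn}
\end{gather}
Here $u_1$ is the force divided by $m$, $u_2$ is the torque divided by $I_0$, and $b=md/I_0$. We allow $b$ to be any real number. Our results therefore also cover compensation by estimates $\hat d,\hat b$, with $d-\hat d$ and $b-\hat b$ in place of $d$ and $b$.

Write $(x,y)=\rho(\cos\phi,\sin\phi)$ and $\alpha:=\theta-\phi$, with all angles regarded as real numbers. For positive gains $k_\rho,k_\alpha,\lambda,k_z,k_\omega$, define
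\begin{align*}
v^*&:=-k_\rho\rho\cos\alpha,\\
\omega^*&:=-k_\alpha\alpha-k_\rho\sinc(2\alpha)(\alpha-\lambda\phi),
\end{align*}
where $\sinc s=(\sin s)/s$. Put $z:=(v-v^*)/\rho$ and $\tilde\omega:=\omega-\omega^*$. The nominal controller of \cite{hanwang} is
\begin{subequations}\label{eq:nom}
\begin{align}
u_1^0&=\dot v^*-\rho z\,(k_\rho\cos^2\alpha-z\cos\alpha+k_z),\\
u_2^0&=\dot\omega^*-k_\omega\tilde\omega,
\end{align}
\end{subequations}
where $\dot v^*,\dot\omega^*$ are evaluated from \eqref{eq:kin}. The state is
\[
\chi:=(\rho,\phi,\alpha,z,\tilde\omega)\in(0,\infty)\times\mathbb R^4 .
\]
For $d=b=0$, the point $\chi=0$ is GAS for all positive gains \cite[Proposition 1]{hanwang}.

A change of time unit divides $k_\rho,k_\alpha,k_z,k_\omega$ by a common constant and leaves $\lambda,d,b$ unchanged. \emph{In the rest of this section and in all proofs we take $k_\rho=1$.} With $\zeta:=-v/\rho=\cos\alpha-z$, the closed loop \eqref{eq:kin}--\eqref{eq:nom} is
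\begin{subequations}\label{eq:cl}
\begin{align}
\dot\rho&=-\zeta\rho\cos\alpha,\\
\dot\theta&=\omega,\qquad \dot\alpha=\omega+\zeta\sin\alpha,\label{eq:cl-ang}\\
\dot z&=-k_zz+d\,\omega^2/\rho,\label{eq:cl-z}\\
\dot{\tilde\omega}&=-k_\omega\tilde\omega-b\,v\omega.\label{eq:cl-w}
\end{align}
\end{subequations}
Set $n:=|(\phi,\alpha)|$ and $q:=1+k_\alpha+\lambda$. For small $n$,
\begin{equation}\label{eq:omega}
\omega=\tilde\omega+\lambda\theta-q\alpha+O(n^3).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Rescaling by the Square Root of the Range}

To remove the singularity in \eqref{eq:cl-z} we use a weighted blow-up, in the spirit of the $\sigma$-process of \cite{astolfi}. Let
\[
r:=\sqrt\rho,\qquad (\Theta,A,W,\Omega):=(\theta,\alpha,\tilde\omega,\omega)/r .
\]
Then \eqref{eq:cl} becomes
\begin{subequations}\label{eq:res}
\begin{align}
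\dot r&=-\tfrac12\zeta r\cos\alpha,\\
\dot\Theta&=\Omega+\tfrac12\zeta\Theta\cos\alpha,\\
\dot A&=\Omega+\zeta A\left(\sinc\alpha+\tfrac12\cos\alpha\right),\\
\dot W&=\left(\tfrac12\zeta\cos\alpha-k_\omega\right)W+b\,\zeta r^2\Omega,\\
\dot z&=-k_zz+d\,\Omega^2,\label{eq:res-z}
\end{align}
\end{subequations}
where $\alpha=rA$ and
\[
\Omega=W-k_\alpha A-\sinc(2\alpha)\big((1+\lambda)A-\lambda\Theta\big).
\]
This system is analytic on $\mathbb R^5$. On the invariant subspace $\{r=W=0\}$ we have $\zeta=1-z$ and $\Omega=\lambda\Theta-qA$, and \eqref{eq:res} reduces to
\begin{equation}\label{eq:lim}
\begin{gathered}
\begin{bmatrix}\dot\Theta\\ \dot A\end{bmatrix}
=\underbrace{\begin{bmatrix}\lambda+\frac12\zeta&-q\\ \lambda&\frac32\zeta-q\end{bmatrix}}_{M(\zeta)}
\begin{bmatrix}\Theta\\ A\end{bmatrix},\\
\dot z=-k_zz+d\,\Omega^2 .
\end{gathered}
\end{equation}
Multiplying $(\Theta,A)$ by $\sqrt{|d|}$ replaces $d$ in \eqref{eq:lim} by its sign. This is why the smallness of $d$ will not help.

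\begin{lemma}\label{lem:1}
\begin{enumerate}[label={(\roman*)}]
\item The trace and determinant of $M(\zeta)$ are
\[
T=2\zeta-1-k_\alpha,\quad \Delta=\zeta\left(\tfrac34\zeta+\lambda-\tfrac12(1+k_\alpha)\right).
\]
\item Along \eqref{eq:lim}, the quadratic forms
\begin{align*}
Q(\Theta,A)&:=\lambda\Theta^2-(2\lambda+k_\alpha)\Theta A+qA^2,\\
\hat Q(\Theta,A)&:=\lambda\Theta^2-2(2\lambda+k_\alpha)\Theta A+3qA^2
\end{align*}
satisfy $\dot Q=(1-k_\alpha)Q+(\zeta-1)\hat Q$.
\item Let $k_\omega\ge1$. On any bounded set on which $|z|\le\frac1{10}$, and for small $r\ge0$, solutions of \eqref{eq:res} satisfy
$\frac{d}{dt}(r+|W|)\le-\frac13(r+|W|)$ almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is a direct computation. For (ii), we have
\[
\dot Q=(\lambda\Theta-qA)\big((2+k_\alpha)A-k_\alpha\Theta\big)+\zeta\hat Q,
\]
and expanding shows that this equals $(1-k_\alpha)Q$ at $\zeta=1$. For (iii), small $r$ gives $0.88\le\zeta\cos\alpha\le1.1$ and $|b\zeta r^2\Omega|\le r/10$.
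\end{proof}

\section{Problem Formulation and Main Results}\label{sec:main}

We distinguish three properties of the closed loop.

\begin{definition}
The origin is \emph{stable} if for each $\varepsilon>0$ all solutions with sufficiently small $|\chi(0)|$ exist on $[0,\infty)$ and satisfy $|\chi(t)|<\varepsilon$. A solution \emph{converges} if it exists on $[0,\infty)$ and $\chi(t)\to0$. It \emph{parks} if it exists on $[0,\infty)$ and its polar pose $(\rho,\phi,\alpha)$ tends to zero.
\end{definition}

Parking is weaker than convergence, since it asks nothing of the normalized speed error $z$. The problem is to decide which of these properties survive when $d\ne0$, and to recover all three without knowing $d$.

\subsection{Loss of Stability}

Stability is lost even for initial states that track the virtual velocities exactly.

\begin{theorem}[Ejection]\label{thm:eject}
Consider \eqref{eq:kin}--\eqref{eq:nom} with $d\ne0$ and any positive gains. For all $\varepsilon,R>0$ there is a solution with $|\chi(0)|<\varepsilon$ and $z(0)=\tilde\omega(0)=0$ that reaches $\rho>R$ before time $\varepsilon$.
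\end{theorem}
\begin{proof}
Fix $0<\alpha_0<\min\{\varepsilon/2,\pi/4\}$. Start from $\phi=z=\tilde\omega=0$, $\alpha=\alpha_0$ and $\rho=\delta^2$, where $\delta$ is small. Then $\omega(0)\neq0$ does not depend on $\delta$. Let $\sigma$ be the sign of $d$.

In the variables $s=t/\delta$, $\hat\rho=\rho/\delta^2$ and $\hat z=\delta z$, system \eqref{eq:cl} depends smoothly on $\delta$ up to $\delta=0$. At $\delta=0$, both $\theta$ and $\tilde\omega$ are constant and
\[
\hat\rho'=\hat\rho\hat z\cos\alpha,\quad \alpha'=-\hat z\sin\alpha,\quad \hat z'=d\,\omega^2/\hat\rho .
\]
The product $\hat\rho\sin\alpha$ is conserved. Hence $\alpha\in(0,\pi)$, $\hat\rho\ge\sin\alpha_0$, and this solution exists for all $s\ge0$. The function $\sigma\hat z$ is nondecreasing and is positive for $s>0$, so $\sigma\cos\alpha\to1$. Choose $s_1>0$ with $\sigma\cos\alpha(s_1)>3/4$. By continuous dependence, for all small $\delta$ the solution of \eqref{eq:cl} satisfies
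\[
\sigma\cos\alpha>\tfrac34,\quad \sigma z\ge c/\delta,\quad \rho\ge c\delta^2
\]
at $t_1=\delta s_1$, with $\theta,\alpha,\tilde\omega$ bounded independently of $\delta$.

Now follow the solution on $[t_1,t_1+\sqrt\delta]$ for as long as $\rho\le R$ and $\sigma\cos\alpha\ge1/2$. By \eqref{eq:cl-z}, $\sigma ze^{k_zt}$ is nondecreasing, so $\sigma v/\rho\ge c/(2\delta)$ for small $\delta$. Thus $\dot\rho\ge|v|/2$ and $\int|v|\,dt\le2R$. Since $\alpha$ stays bounded, $|\omega|\le C(1+|\theta|+|\tilde\omega|)$. Gronwall's inequality, applied to $\dot\theta=\omega$ and \eqref{eq:cl-w}, gives $|\omega|\le C_R$ with $C_R$ independent of $\delta$. In particular the solution cannot cease to exist in this regime. At $\sigma\cos\alpha=1/2$ we would have
\[
\frac{d}{dt}(\sigma\cos\alpha)=\frac{\sigma v}{\rho}\sin^2\alpha-\sigma\omega\sin\alpha\ge\frac{3c}{8\delta}-C_R>0,
\]
so this value is not reached. If $\rho\le R$ held on the whole interval, then $\dot\rho\ge c\rho/(4\delta)$ would give $R\ge c\delta^2\exp(c/(4\sqrt\delta))$. This is false for small $\delta$.
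\end{proof}

The instability is shared by a large class of controllers.

\begin{proposition}\label{prop:obstruction}
Consider \eqref{eq:kin}--\eqref{eq:dyn} under a feedback that is continuous on $\{\rho>0\}$. Suppose that, near $\chi=0$, the input $u_2$ is bounded and
\begin{equation}\label{eq:class}
u_1=g(\phi,\alpha,\omega)+O(\rho)
\end{equation}
with $g$ continuous. If the origin is stable, then $g(0,0,\omega)=-d\omega^2$ for all small $|\omega|$. Such a feedback is therefore stabilizing for at most one value of $d$.
\end{proposition}
\begin{proof}
Let $\omega_0$ be so small that the solutions from $\chi(0)=(\rho_0,0,0,0,\omega_0)$, with $\rho_0$ small, stay in a bounded neighborhood on which the hypotheses hold. Suppose that $\gamma:=g(0,0,\omega_0)+d\omega_0^2\ne0$. In that neighborhood $|v|\le C\rho$, and $\phi,\alpha,\omega$ have bounded derivatives. Hence there is $\tau>0$, independent of $\rho_0$, such that $|g+d\omega^2-\gamma|\le|\gamma|/2$ and $\rho\le C\rho_0$ on $[0,\tau]$. Integrating $\dot v$ gives $|\gamma|\tau/2\le C\rho_0$, which fails as $\rho_0\to0$.
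\end{proof}

The controller \eqref{eq:nom} satisfies \eqref{eq:class} with $g=0$. So does any law that minimizes $|(u_1/\rho,u_2)|$ over a set containing the nominal input. This is the form that the quadratic program of \cite{hanwang} is designed to take near the origin.

\begin{remark}
The barrier function $1/h(x,y)+\eta^\top H\eta$ of \cite{hanwang}, where $\eta=[v~\omega]^\top$, behaves differently. If $H$ is a multiple of $\operatorname{diag}(m,I_0)$ and $b=md/I_0$, the two offset terms cancel in its derivative. With this weight the barrier constraint is exact for every offset.
\end{remark}

\subsection{A Sharp Window of Gains}

Although the origin is unstable, an open set of solutions may still converge to it. The angles must then decay faster than $\sqrt\rho$.

\begin{theorem}[Convergence]\label{thm:window}
Consider \eqref{eq:kin}--\eqref{eq:nom} with $d\ne0$, and the inequalities
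\begin{equation}\label{eq:window}
k_\rho<k_\alpha<\left(2\lambda+\tfrac12\right)k_\rho,\qquad k_\rho<2k_\omega .
\end{equation}
\begin{enumerate}[label={(\roman*)}]
\item If \eqref{eq:window} holds, there is $\varepsilon>0$ such that every solution starting in the open set
$\rho+z^2+(\theta^2+\alpha^2+\tilde\omega^2)/\rho<\varepsilon$
converges exponentially.
\item If one of the three inequalities is strictly reversed, the initial states of convergent solutions form a set of Lebesgue measure zero.
\end{enumerate}
\end{theorem}
\begin{proof}
The eigenvalues of \eqref{eq:res} at its origin are $-\frac12$, $-k_z$, $\frac12-k_\omega$, and those of $M(1)$. By Lemma \ref{lem:1}(i), $M(1)$ has trace $1-k_\alpha$ and determinant $\lambda+\frac14-\frac12k_\alpha$. Under \eqref{eq:window} all eigenvalues have negative real part, which proves (i).

In case (ii), some eigenvalue has positive real part. By the center-stable manifold theorem \cite[Theorem III.7]{shub}, every solution of \eqref{eq:res} that tends to the origin eventually lies in a fixed $C^1$ disc of positive codimension. The preimages of this disc under the flow at integer times form a null set. It remains to show that $\chi\to0$ forces $\Xi:=(\Theta,A,W)\to0$.

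If $\chi\to0$, integrating \eqref{eq:res-z} gives $\int_t^{t+1}\Omega^2\to0$. Moreover,
\[
\dot\Xi=(F+o(1))\Xi,\qquad \Omega=(G+o(1))\Xi,
\]
where $F$ is the $\Xi$-block of the linearization and $G=[\lambda~{-q}~1]$. The pair $(G,F)$ is observable. Indeed, if $\dot\Xi=F\Xi$ and $G\Xi\equiv0$, then $\Theta$, $A$, $W$ are multiples of $e^{t/2}$, $e^{3t/2}$, $e^{(1/2-k_\omega)t}$, and these functions are linearly independent. Hence $\int_t^{t+1}\Omega^2\ge c|\Xi(t)|^2$ for large $t$, and $\Xi\to0$.
\end{proof}

\begin{remark}
Comparing the angular decay with that of $\rho$, rather than $\sqrt\rho$, gives the inequalities $2k_\rho<k_\alpha<(1+\lambda)k_\rho$. These are known from kinematic designs, where they keep the path curvature bounded near the target \cite{aicardi,indiveri}.
\end{remark}

\subsection{Failure to Park}

Theorem \ref{thm:window}(ii) leaves open the possibility that only $z$ fails to converge. Under \eqref{eq:nom} the final approach is made in reverse, so for $d<0$ the centrifugal term adds to the approach speed. We now show that this can prevent parking altogether.

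\begin{theorem}[Almost no solution parks]\label{thm:fail}
Consider \eqref{eq:kin}--\eqref{eq:nom} with $d<0$. Put $\kappa:=k_\alpha/k_\rho$, and suppose that
\begin{gather}
\lambda^2+\lambda\kappa+\kappa^2<3\lambda,\label{eq:ellipse}\\
k_\omega>k_\alpha+\lambda k_\rho,\qquad 2k_\omega>k_\alpha+k_z.\label{eq:fast}
\end{gather}
Then the initial states of solutions that park form a set of Lebesgue measure zero.
\end{theorem}

Condition \eqref{eq:fast} only asks for a fast angular velocity loop. For $\lambda=1$, condition \eqref{eq:ellipse} reads $k_\alpha<k_\rho$, and this threshold is sharp by Theorem \ref{thm:window}(i).

\begin{proof}
Consider a solution that parks. All limits below are taken as $t\to\infty$. Since $d<0$, the function $ze^{k_zt}$ is nonincreasing, so $\zeta\ge1-o(1)$. Put $\ell:=-\ln\rho$. From $\dot\ell=\zeta\cos\alpha$ we obtain
\begin{equation}\label{eq:basic}
\ell\ge t-o(t),\qquad \int_0^\infty|\zeta|\rho^{\varepsilon}dt<\infty\quad(\varepsilon>0).
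\end{equation}
In particular $|v|=|\zeta|\rho$ is integrable.

\emph{Step 1: a dichotomy.} Let $S^2:=\lambda\theta^2+q\alpha^2$, so that $S$ is comparable to $n$. By \eqref{eq:cl-ang} and \eqref{eq:omega},
\begin{equation}\label{eq:S}
S\dot S=\lambda^2\theta^2-q^2\alpha^2+q\zeta\alpha\sin\alpha+O(S|\tilde\omega|+S^4).
\end{equation}
Hence $\dot S\ge-(k_\alpha+\lambda+o(1))S-C|\tilde\omega|$ wherever $S>0$. Also,
\begin{equation}\label{eq:wt}
\tfrac{d}{dt}|\tilde\omega|\le-k_\omega|\tilde\omega|+C|v|\,(S+|\tilde\omega|).
\end{equation}
Since $k_\omega>k_\alpha+\lambda$, there is $\beta_0\in(0,1)$ such that, for large $t$, the ratio $\beta:=|\tilde\omega|/S$ satisfies
\[
\dot\beta\le-c\beta+C|v|\quad\text{whenever }\beta\le\beta_0 .
\]
Moreover, $S$ cannot reach zero while $\beta\le\beta_0$. If $|\tilde\omega|<\beta_0S/2$ at arbitrarily large times, integrability of $v$ gives $\beta\to0$. Otherwise $S\le2|\tilde\omega|/\beta_0$ for all large $t$, and we apply Gronwall's inequality to \eqref{eq:wt}. Thus one of the following holds:
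\begin{enumerate}[label={(\alph*)}]
\item $n>0$ for large $t$, and $\tilde\omega=o(n)$;
\item $n+|\tilde\omega|=O(e^{-k_\omega t})$.
\end{enumerate}

\emph{Step 2: case (a) is impossible.} Condition \eqref{eq:ellipse} is equivalent to $(2\lambda+k_\alpha)^2<3\lambda q$, so $Q$ and $\hat Q$ are positive definite. It also implies $k_\alpha<1$, since $\lambda^2+\lambda+1\ge3\lambda$. Evaluate $Q,\hat Q$ at $(\theta,\alpha)$. In case (a), $\omega=\lambda\theta-q\alpha+o(n)$, and the computation in Lemma \ref{lem:1}(ii) gives
\[
\rho\,\frac{d}{dt}\frac{Q}{\rho}=(1-k_\alpha)Q+(\zeta-1)\hat Q+o(1)\,\zeta n^2\ge cQ
\]
for large $t$. Therefore
\begin{equation}\label{eq:grow}
n^2/\rho\to\infty .
\end{equation}

If $\zeta\ge2q$ for all large $t$, then \eqref{eq:S} gives $\dot S\ge cS$, which contradicts $S\to0$. So there are times $t_j\to\infty$ with $\zeta(t_j)<2q$. By monotonicity of $ze^{k_zt}$, both $z$ and $\zeta$ are bounded on $I_j:=[t_j-1,t_j]$, uniformly in $j$. Hence $\rho\le C\rho(t_j)$ on $I_j$. Integrating \eqref{eq:cl-z} and using \eqref{eq:grow}, we get
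\begin{equation}\label{eq:small}
\int_{I_j}\omega^2\,dt\le C\rho(t_j)=o\big(n(t_j)^2\big).
\end{equation}

On $I_j$ we have $|(\dot\theta,\dot\alpha)|\le Cn$. Along a subsequence, the functions $(\theta,\alpha)(t_j+\cdot)/n(t_j)$ therefore converge uniformly on $[-1,0]$ to some $(\bar\theta,\bar\alpha)\not\equiv0$. By \eqref{eq:small}, $\bar\theta$ is constant and $\lambda\bar\theta-q\bar\alpha\equiv0$. So $\bar\alpha$ is a nonzero constant. Integrating $\dot\alpha=\omega+\zeta\sin\alpha$ over $I_j$ now yields
\[
\frac1{n(t_j)}\int_{I_j}\zeta\sin\alpha\,dt\to0 .
\]
This contradicts $\zeta\ge1-o(1)$ and $\bar\alpha\ne0$.

\emph{Step 3: case (b) occurs only on a null set.} We use a weighted volume, as in the density method of \cite{rantzer}. In the coordinates $(\ell,\phi,\alpha,z,\tilde\omega)$, the divergence of \eqref{eq:cl} is
\[
-\Gamma-z\cos\alpha+2\lambda\phi\sinc'(2\alpha)-bv,
\]
where $\Gamma:=k_\alpha+k_z+k_\omega$. Note that $-z\cos\alpha=\dot\ell-\cos^2\alpha$. Along a solution that parks, the Jacobian determinant $J(t)$ of the flow thus satisfies $\ln J=\ell-(1+\Gamma)t+o(t)$. Choose $\varepsilon\in(0,\frac12)$ with $6\varepsilon<2k_\omega-k_\alpha-k_z$. By \eqref{eq:basic},
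\begin{equation}\label{eq:jac}
J(t)\,e^{-2\varepsilon\ell(t)}\,e^{(3k_\omega-4\varepsilon)t}\to\infty .
\end{equation}

Define
\[
\mathcal G_t:=\big\{\ell\ge0,\ |z|\le e^{\varepsilon\ell},\ n+|\tilde\omega|\le e^{-(k_\omega-\varepsilon)t}\big\}.
\]
The integral of $e^{-2\varepsilon\ell}$ over $\mathcal G_t$ is at most $Ce^{-3(k_\omega-\varepsilon)t}$. For an arbitrary initial state, let $\mathcal I$ be the integral of the expression in \eqref{eq:jac} over those times $t$ at which the solution exists and lies in $\mathcal G_t$. By Tonelli's theorem and a change of variables, the integral of $\mathcal I$ over all initial states is at most $C\int_0^\infty e^{-\varepsilon t}dt$. So $\mathcal I<\infty$ almost everywhere.

In case (b), however, \eqref{eq:basic} shows that the solution lies in $\mathcal G_t$ for all $t$ outside a set of finite measure. Then \eqref{eq:jac} gives $\mathcal I=\infty$.
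\end{proof}

The sign of $d$ in Theorem \ref{thm:fail} is essential.

\begin{proposition}\label{prop:sign}
There is a nonempty open set of gains for which \eqref{eq:kin}--\eqref{eq:nom} parks from a nonempty open set of states for every $d>0$, and only from a null set for every $d<0$.
\end{proposition}
\begin{proof}
Let $d>0$, and first take $\lambda=k_\alpha=1$ and $k_z=k_\omega=3$. On $\{r=W=0\}$ we then have $\hat Q=\Omega^2$, and $Q$ is positive definite. By Lemma \ref{lem:1}(ii),
\[
\tfrac{d}{dt}\big(d\,Q+\tfrac12z^2\big)=-k_zz^2
\]
along \eqref{eq:lim}. If $z\equiv0$, then $\Omega\equiv0$, and $\Theta=A=0$ by the observability shown in the proof of Theorem \ref{thm:window}. By LaSalle's principle, the origin of \eqref{eq:lim} is asymptotically stable.

A small sublevel set of a smooth converse Lyapunov function gives a compact neighborhood $\mathcal N\subset\{|z|<\frac1{10}\}$ on whose boundary the vector field points strictly inward. This remains true for all nearby gains. By the scaling noted after \eqref{eq:lim}, the admissible neighborhood of gains does not depend on $d>0$. By Lemma \ref{lem:1}(iii), the set $\mathcal N\times\{r>0,\ r+|W|<\delta\}$ is forward invariant for \eqref{eq:res} if $\delta$ is small, and $r\to0$ there. These solutions park. Finally, the neighborhood of gains meets the open set defined by \eqref{eq:ellipse}--\eqref{eq:fast}, and Theorem \ref{thm:fail} applies on the intersection.
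\end{proof}

\subsection{Parking along a Lorenz Attractor}

At $k_\alpha=k_\rho$, $\lambda=\frac14$ and $k_z=0$, system \eqref{eq:lim} has a triple zero eigenvalue. It is also symmetric under $(\Theta,A)\mapsto-(\Theta,A)$. Such degeneracies are known \cite{sst} to lead to the Shimizu--Morioka system
\begin{equation}\label{eq:SM}
\begin{gathered}
x_1'=x_2,\qquad x_2'=(1-x_3)x_1-\mu x_2,\\
x_3'=-\nu x_3+x_1^2 .
\end{gathered}
\end{equation}
We use the following computer-assisted theorem of Capi\'nski, Turaev and Zgliczy\'nski \cite{ctz}: \emph{system \eqref{eq:SM} has a Lorenz attractor for a nonempty open set of positive parameters $(\mu,\nu)$.} The attractor is meant in the sense of the geometric model of \cite{abs}. It is a compact invariant set inside a bounded, open, forward invariant trapping region. The conditions defining the model persist under perturbations of the vector field that are small, together with their derivatives, on a ball containing that region.

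\begin{theorem}[Chaotic parking]\label{thm:lorenz}
There is a nonempty open set of gains such that the following holds for every $d<0$. System \eqref{eq:lim} has a Lorenz attractor $\mathcal A$ with a trapping region $\mathcal U$. There is a nonempty open set of initial states of \eqref{eq:kin}--\eqref{eq:nom} whose solutions park and, in the variables of \eqref{eq:res}, are exponentially asymptotic to solutions of \eqref{eq:lim} in $\mathcal U$. Every solution on $\mathcal A$ arises in this way.
\end{theorem}
\begin{proof}
Take $k_\omega>1$ and
\begin{equation}\label{eq:gains}
k_\alpha=1+\varepsilon\mu,\quad \lambda=\tfrac14+\tfrac12\varepsilon\mu-\varepsilon^2,\quad k_z=\varepsilon\nu .
\end{equation}
For $\varepsilon>0$ these relations can be solved continuously for $(\varepsilon,\mu,\nu)$, so open sets of parameters give open sets of gains.

Let $P:=\lambda\Theta+(\frac32(1-z)-q)A$. In the coordinates $(A,P,z)$, system \eqref{eq:lim} reads
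\begin{align*}
\dot A&=P,\qquad \dot P=TP-\Delta A-\tfrac32\dot zA,\\
\dot z&=-k_zz+d\big(P-\tfrac32\zeta A\big)^2 .
\end{align*}
By Lemma \ref{lem:1}(i), $T=-\varepsilon\mu-2z$ and $\Delta=-\zeta(\varepsilon^2+\frac34z)$. With $a^2:=16/(27|d|)$, substitute
\[
A=a\varepsilon^{3/2}x_1,\quad P=a\varepsilon^{5/2}x_2,\quad z=-\tfrac43\varepsilon^2x_3,
\]
and use the time $\varepsilon t$. Since $d<0$, we obtain
\begin{align*}
x_1'&=x_2,\\
x_2'&=\zeta(1-x_3)x_1-\big(\mu-\tfrac83\varepsilon x_3\big)x_2+2\varepsilon x_1x_3',\\
x_3'&=-\nu x_3+\big(\zeta x_1-\tfrac23\varepsilon x_2\big)^2,
\end{align*}
where $\zeta=1+\frac43\varepsilon^2x_3$. Call this vector field $f_\varepsilon$. It is polynomial in $\mathbf x=(x_1,x_2,x_3)$ and in the parameters, it does not contain $d$, and $f_0$ is \eqref{eq:SM}. For small $\varepsilon$ and $(\mu,\nu)$ near a point given by \cite{ctz}, it therefore has a Lorenz attractor $\mathcal A\subset\mathcal U$, with $\mathcal U$ inside a fixed ball.

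Cut off $f_\varepsilon$ smoothly outside this ball. Decrease $\varepsilon$ so that $\varepsilon f_\varepsilon$ has Lipschitz constant at most $\frac1{10}$ and $|z|\le\frac1{10}$ on the ball. Let $\varphi_t$ be the flow of $\varepsilon f_\varepsilon$.

Now consider the full system \eqref{eq:res} in the coordinates $(\mathbf x,r,W)$. Let $\mathcal U_0$ be an open neighborhood of $\mathcal A$ with closure in $\mathcal U$. Take $\mathbf x(0)\in\mathcal U_0$, $r(0)>0$ and $r(0)+|W(0)|<\delta$. While $\mathbf x\in\mathcal U$, Lemma \ref{lem:1}(iii) gives $r+|W|\le\delta e^{-t/3}$, and hence
\[
|\dot{\mathbf x}-\varepsilon f_\varepsilon(\mathbf x)|\le C\delta e^{-t/3}.
\]
So $\mathbf y(t):=\varphi_{-t}(\mathbf x(t))$ satisfies $|\dot{\mathbf y}|\le C\delta e^{-7t/30}$. For small $\delta$, the point $\mathbf y(t)$ stays in a compact subset of $\mathcal U$. Then $\mathbf x(t)=\varphi_t(\mathbf y(t))$ stays in $\mathcal U$ for all $t\ge0$, and the solution parks because $r\to0$. The limit $\mathbf y_\infty\in\mathcal U$ of $\mathbf y(t)$ exists, and
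\[
|\mathbf x(t)-\varphi_t(\mathbf y_\infty)|\le C\delta e^{-2t/15}.
\]
For fixed $r(0)$ and $W(0)$, the map $\mathbf x(0)\mapsto\mathbf y_\infty$ is continuous and within $C\delta$ of the identity. By Brouwer's fixed point theorem, its image contains $\mathcal A$ when $\delta$ is small.
\end{proof}

In this regime the range decays exponentially, while $\alpha/\sqrt\rho$ and $v/\rho$ follow the dynamics of the attractor.

\subsection{Robust Control Design}

By Proposition \ref{prop:obstruction}, a controller with bounded $u_2$ that tolerates an unknown offset cannot have the form \eqref{eq:class}. We add nonlinear damping whose dependence on $z$ persists at $\rho=0$:
\begin{subequations}\label{eq:rob}
\begin{align}
u_1&=u_1^0-K(1+\omega^2)(1+n^2)^2\,z,\\
u_2&=u_2^0-K(1+v^2)(1+n^2)^2\,\tilde\omega .
\end{align}
\end{subequations}
This law is time-invariant, is smooth in $\chi$ up to $\rho=0$, and vanishes at $\chi=0$.

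\begin{theorem}[Robust stabilization]\label{thm:robust}
For any positive nominal gains and any $\bar d>0$ there is $K_0$ with the following property. If $K\ge K_0$ and $|d|,|b|\le\bar d$, then all solutions of \eqref{eq:kin}, \eqref{eq:dyn}, \eqref{eq:rob} exist on $[0,\infty)$. For each $R>0$ there are $C_R,c_R>0$, independent of $d$ and $b$, such that
\[
|\chi(t)|\le C_Re^{-c_Rt}|\chi(0)|\quad\text{whenever }|\chi(0)|\le R .
\]
In particular, the origin is GAS and LES.
\end{theorem}
\begin{proof}
Let $K_1$ and $K_2$ be the coefficients of $-z$ and $-\tilde\omega$ added in \eqref{eq:rob}. Normalizing $k_\rho$ changes them only by bounded factors. The closed loop contains
\begin{align*}
\dot\phi&=-\sinc(2\alpha)\alpha+z\sin\alpha,\\
\dot\alpha&=-k_\alpha\alpha+\lambda\sinc(2\alpha)\phi-z\sin\alpha+\tilde\omega,\\
\dot z&=-k_zz-(K_1z-d\omega^2)/\rho,\\
\dot{\tilde\omega}&=-k_\omega\tilde\omega-(K_2\tilde\omega+bv\omega).
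\end{align*}
Put $E:=\max\{|z|,|\tilde\omega|\}$ and $U:=\frac12(\lambda\phi^2+\alpha^2)$. Young's inequality and $1-\frac23\alpha^2\le\sinc(2\alpha)\le1$ give
\begin{align*}
\dot U&\le-\tfrac12k_\alpha\alpha^2+C(1+n^2)E^2,\\
\tfrac{d}{dt}(-\alpha\phi)&\le-\tfrac12\lambda\phi^2+C(1+n^2)\alpha^2+CE^2 .
\end{align*}
As in \cite{further,partI}, we make $U$ strict by adding a quartic term and a cross term. Let $V:=N(U+U^2)-\alpha\phi$ with $N$ large. Then $V$ is comparable to $n^2(1+n^2)$, and
\[
\dot V\le-cn^2+C(1+n^2)^2E^2 .
\]
Set $L:=\ln(1+V)$ and $p:=\sqrt V/(1+V)$. Since $p^2$ is comparable to $n^2/(1+n^2)^3$, there are $c_1,c_2>0$, depending only on the nominal gains, with
\begin{equation}\label{eq:L}
\dot L\le-c_1p^2+c_2E^2 .
\end{equation}

Let $\Lambda:=c_2/\min\{k_z,k_\omega\}$. Choose $\delta\in(0,1)$ with $c_2\delta^2\le c_1/2$ and $\Lambda\delta^2\le1/2$. Following the use of maxima in small-gain arguments \cite{jmw}, define
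\[
\mathcal V:=L+\Lambda\max\{z^2,\tilde\omega^2,\delta^2p^2\}.
\]
At almost every time, the derivative of the maximum equals that of any term attaining it.

Suppose first that $E\ge\delta p$. Then
\[
|\omega|\le E+Cn\le(C/\delta)(1+n^2)^2E .
\]
For $K\ge K_0:=C\bar d/\delta$, it follows that $|d|\omega^2\le K_1E$ and $|bv\omega|\le K_2E$. Hence $z\dot z\le-k_zz^2$ if $|z|=E$, and $\tilde\omega\dot{\tilde\omega}\le-k_\omega\tilde\omega^2$ if $|\tilde\omega|=E$. With \eqref{eq:L}, this gives $\dot{\mathcal V}\le-c_1p^2-c_2E^2$.

Suppose next that $E<\delta p$. Then $\dot L\le-\frac12c_1p^2$. The function $p^2=e^{-L}-e^{-2L}$ has derivative at most one in absolute value with respect to $L\ge0$. So $\dot{\mathcal V}\le-\frac14c_1p^2$.

In both cases $\dot{\mathcal V}\le-c(p^2+E^2)$, whatever the value of $\rho$. The function $\mathcal V$ is proper in $(\phi,\alpha,z,\tilde\omega)$. On each of its sublevel sets, both $\mathcal V$ and $p^2+E^2$ are comparable to $n^2+E^2$. These four variables therefore satisfy the claimed exponential estimate. Finally,
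\[
\tfrac{d}{dt}\ln\rho=-1+\sin^2\alpha+z\cos\alpha ,
\]
and the last two terms are integrable, uniformly for $|\chi(0)|\le R$. Thus $\rho(t)$ is comparable to $\rho(0)e^{-t}$. This rules out finite escape and completes the estimate.
\end{proof}

\begin{remark}
Since $z=(v-v^*)/\rho$, the gain of \eqref{eq:rob} on the speed error grows like $1/\rho$. Theorem \ref{thm:robust} assumes exact measurements and makes no claim about velocity noise.
\end{remark}

\section{Examples}\label{sec:examples}

The following statements are obtained by substituting gains into the theorems. They concern the nominal controller \eqref{eq:nom}.

\subsubsection*{Example 1}
The gains used in \cite{hanwang} are $\lambda=3$, $k_\rho=2$, $k_\alpha=4$ and $k_z=k_\omega=6$. They satisfy \eqref{eq:window}, so an open set of solutions converges for every offset. Theorem \ref{thm:eject} nevertheless applies. Raising $k_\alpha$ above $13$ reduces the set of convergent solutions to a null set. The choice $k_\alpha=k_\rho=2$ in \cite{further} lies on the boundary of the window, where Theorem \ref{thm:window} is silent.

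\subsubsection*{Example 2}
Take $\lambda=1$, $k_\rho=2$, $k_\alpha=1$ and $k_z=k_\omega=6$. Then \eqref{eq:ellipse} reads $7/4<3$, and \eqref{eq:fast} reads $6>3$ and $12>7$. For $d=b=0$, every solution parks. If the center of mass is moved behind the axle by any distance, almost no solution parks. With the same gains and sufficiently large $K$, the controller \eqref{eq:rob} again parks the robot from every state with $\rho>0$.

\section{Conclusion}\label{sec:conclusion}

Dividing the speed error by the range turns a small centrifugal term into a perturbation that does not become negligible near the target. For the nominal controller of \cite{hanwang}, every nonzero offset destroys stability. Depending on the gains and on the sign of the offset, the robot may converge from an open set, fail to park from almost every state, or park along a Lorenz attractor. Added damping restores GAS and LES for all offsets below a known bound. We have not classified parking for all gains outside the window \eqref{eq:window}, nor decided its boundary cases. Combining \eqref{eq:rob} with barrier constraints and bounded inputs also remains open.

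\end{document}
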